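# On the Complexity of Zero-Sum Games under Smooth Hidden Convexity: From Bures-Wasserstein Balls to Unknown Geometries

Claude

*Autonomous unpublished manuscript*

## Abstract

A function that is convex in one geometry can often be minimized by gradient steps taken in another. Fan et al. (2024) studied this principle for Bures-Wasserstein (BW) steps on Euclidean strongly convex objectives. Their application to distributionally robust estimation comes from a zero-sum game, and we ask what the wrong geometry costs in games.

We consider Lipschitz games on compact convex sets in which each player's loss becomes convex after a change of variables with convex image and a Lipschitz, uniformly invertible Jacobian. This change may depend on the opponent's strategy and is unknown to the algorithm. We reach expected duality gap $\varepsilon$ with $\tilde O(\varepsilon^{-2})$ unbiased stochastic subgradients of bounded second moment, or with $\tilde O(\varepsilon^{-1})$ exact gradients when these are Lipschitz. The bounds are dimension-free and polynomial in the distortion of the change of variables. Up to logarithms, their dependence on $\varepsilon$ matches the lower bounds for ordinary convex-concave games.

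The result does not extend to monotone operators. Under an unknown change of variables, a strongly monotone equation can require a number of queries exponential in the dimension, even when the accuracy and all condition numbers are absolute constants.

## 1. Introduction

This paper concerns saddle problems

$$\min_{x\in X}\max_{y\in Y} f(x,y) \tag{1}$$

in which each player's problem is convex in some coordinates, but not in those where the algorithm takes steps and projects.

One example is Wasserstein distributionally robust estimation (Nguyen et al., 2023). The adversary chooses covariance matrices from BW balls. The payoff is Euclidean concave in these matrices, whereas the closed-form projection of Fan et al. (2024) belongs to the BW geometry. Another example is a zero-sum Markov game. There the convex coordinates are occupancy measures, which depend on the opponent and on unknown dynamics.

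Fan et al. (2024) prove linear convergence of projected BW gradient descent for smooth, Euclidean strongly convex minimization, assuming eigenvalue bounds on the iterates. They leave open the convex Lipschitz and stochastic settings. We study these settings for the full game (1), and ask:

> Is a convex-concave game harder to solve when it is seen through a smooth but unknown change of geometry?

The usual analysis of saddle-point methods telescopes a squared distance to the solution, and a change of geometry destroys this identity. In minimization one can use the objective as a potential instead. A game has no such ready substitute.

### 1.1. Our Contributions

**Convex-concave rates without knowledge of the geometry.** Assume that each player's change of variables has convex image and a Lipschitz, uniformly invertible Jacobian (Assumption 2.1). Theorem 4.3 solves (1) with $\tilde O(\varepsilon^{-2})$ unbiased stochastic subgradients of bounded second moment, or with $\tilde O(\varepsilon^{-1})$ exact Lipschitz gradients. The exponents are optimal already for the identity map; see Nemirovski & Yudin (1983) and, for deterministic methods, Ouyang & Xu (2021). The theorem covers BW balls contained in the positive definite cone, where every projection it uses has a closed form. It also covers tabular zero-sum convex Markov games with a full-support initial distribution.

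**A gradient step that tolerates a change of geometry.** We take each step from an average of the past iterates, giving weight $1/(j(j+1))$ to lag $j$. This update satisfies a regret bound against every admissible vector field that is close to the identity in Lipschitz seminorm (Proposition 3.1). The field need not be a gradient, so no mirror descent structure is required.

**An exponential lower bound for monotone operators.** In Euclidean geometry, convex-concave games and monotone variational inequalities are solved by the same methods at the same rates. Theorem 5.1 separates them under an unknown change of variables. Strongly monotone problems then need $e^{\Omega(d)}$ queries in dimension $d$, at constant accuracy and constant conditioning.

### 1.2. Related Works

**Minimization in a Mismatched Geometry.** BW gradient descent was analyzed for barycenters by Chewi et al. (2020) and Altschuler et al. (2021), and for general objectives by Fan et al. (2024). Fatkhullin et al. (2024) prove an $\tilde O(\varepsilon^{-3})$ bound for stochastic hidden convex minimization, under weaker regularity of the map than ours. Tyurin et al. (2026) report $\tilde O(\varepsilon^{-2})$ for smooth minimization under a locally near-affine map.

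**Hidden Convex-Concave Games.** Vlatakis-Gkaragkounis et al. (2019; 2021) study cycling and asymptotic convergence of descent-ascent in hidden games. The methods of Sakos et al. (2023) and D'Orazio et al. (2025) handle hidden monotone problems, but use the map or its Jacobian.

The closest works to ours are Daskalakis et al. (2020) on Markov games and Kalogiannis et al. (2025) on convex Markov games. Their gradient methods are simpler and closer to independent learning, and their bounds are polynomial in $1/\varepsilon$ with larger exponents. For ordinary Markov games, $\tilde O(\varepsilon^{-1})$ iterations are attainable through the Bellman equations (Cen et al., 2023), which general convex utilities do not satisfy.

**Online Learning.** Regret bounds for plain gradient descent on hidden convex losses rely on an equivalence with mirror descent (Ghai et al., 2022; Barakat et al., 2026). Oja's algorithm, a normalized BW-type update, can have linear regret (Zheng, 2026). The standard reduction from games to regret is therefore unavailable for plain updates.

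**Techniques We Build On.** Averaging over all past iterates goes back to Mann (1953), and anchoring to Halpern (1967). Our analysis uses the sector condition for non-symmetric Dirichlet forms (Ma & Röckner, 1992). Recursive regularization is due to Allen-Zhu (2018) and was applied to games by Chen & Luo (2024). The outer loops use ball subproblems, as in trust-region methods and Carmon et al. (2020). The long path in our lower bound adapts Hirsch et al. (1989) and Rubinstein (2016).

## 2. Backgrounds

**Notations.** The sets $X\subset E_1$ and $Y\subset E_2$ are compact convex subsets of Euclidean spaces, and $Z=X\times Y$. Linear maps carry the operator norm. For a closed convex set $Q$, we write $\Pi_Q$ for the projection and $N_Q$ for the normal cone. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants.

For $z=(x,y)$ and $u=(x',y')$, put

$$\Delta(z,u)=f(x,y')-f(x',y)=-\Delta(u,z),\qquad \operatorname{gap}_Q(z)=\max_{u\in Q}\Delta(z,u).$$

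Thus $\operatorname{gap}_Z$ is the duality gap of (1).

### 2.1. Hidden Convexity and Oracles

**Assumption 2.1.** The payoff $f$ is $G$-Lipschitz on $Z$. There are maps $\varphi_i:Z\to E_i$ and constants $\Lambda\ge0$, $D>0$ with the following properties.

1. For each $y$, the map $\varphi_1(\cdot,y)$ is injective on $X$ and extends to a $C^1$ map near $X$. The image of $X$ is convex with diameter at most $D$, and $f(\cdot,y)$ is a convex function of $\varphi_1(\cdot,y)$.
2. The Jacobian $J_1=D_x\varphi_1$ is $\Lambda$-Lipschitz on $Z$, and $\|J_1^{-1}\|\le1$.
3. The same statements hold for $\varphi_2(x,\cdot)$, its Jacobian $J_2=D_y\varphi_2$, and $-f(x,\cdot)$.

The bound on $J_i^{-1}$ is a normalization, obtained by scaling $\varphi_i$. We call $\kappa=1+\Lambda D$ the *distortion*. The algorithm knows $X$, $Y$ and the constants. It accesses $f$ through one of two oracles.

- **(S) Stochastic.** A call at $z$ returns $g(z)$ such that, conditionally on the past, $\mathbb E\|g(z)\|^2\le G^2$ and $\mathbb Eg(z)=(J_1^\top\xi_1,J_2^\top\xi_2)$. Here $\xi_i$ is a subgradient of player $i$'s convex function at $\varphi_i(z)$. This is the chain-rule form of $(\nabla_xf,-\nabla_yf)$.
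- **(E) Exact.** The payoff is differentiable, and a call returns $g=(\nabla_xf,-\nabla_yf)$. This field is $\ell$-Lipschitz and bounded by $G$.

### 2.2. Local Geometry

For $z=(x,y)$ and $u=(x',y')$, define

$$\psi_u(z)=\Big(J_1(z)^{-1}[\varphi_1(x,y)-\varphi_1(x',y)],\ \ J_2(z)^{-1}[\varphi_2(x,y)-\varphi_2(x,y')]\Big).$$

This vector replaces $z-u$ in the analysis. The algorithm never computes it.

For fixed $y$, the *hidden segment* from $x$ to $x'$ is the curve $x(t)\in X$, $0\le t\le1$, whose image under $\varphi_1(\cdot,y)$ is an affinely parametrized segment. By the inverse function theorem it is $C^1$. Its speed is at most $D$, and its initial velocity is minus the first block of $\psi_u(z)$. The function $t\mapsto f(x(t),y)$ is convex. Hidden segments in $Y$ are defined in the same way.

Adding the two players' convexity inequalities gives, for either oracle,

$$\langle\mathbb Eg(z),\psi_u(z)\rangle\ge\Delta(z,u). \tag{2}$$

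A *box* with center $(\bar x,\bar y)\in Z$ and radius $\rho$ is the set

$$Q=\big(X\cap B(\bar x,\rho)\big)\times\big(Y\cap B(\bar y,\rho)\big),$$

where the balls are closed. Its diameter is at most $3\rho$.

**Lemma 2.2.** *Let $Q$ be a box with $\Lambda\rho\le1/20$, and let $z,u,a\in Q$.*

*(a) $\|\psi_u(z)-(z-u)\|\le\frac\Lambda2\|z-u\|^2$. In particular, $\|\psi_u(z)\|\le\frac43\|z-u\|$.*

*(b) The map $z\mapsto\psi_u(z)-z$ is $10\Lambda\rho$-Lipschitz on $Q$.*

*(c) The two hidden segments from $z$ toward $u$ stay in the factors of $Q$ for small $t$. Hence $\langle n,\psi_u(z)\rangle\ge0$ for all $n\in N_Q(z)$.*

*(d) $\langle z-a,\psi_u(z)\rangle+\langle u-a,\psi_z(u)\rangle\ge\frac12\|z-u\|^2$.*

The proof is in Appendix B.

### 2.3. Projected Gradient Update with Memory

**Algorithm 1** (Projected gradient with memory)

**Input:** closed convex set $Q$, point $z_0\in Q$, oracle $\tilde g$, step size $\eta$, integers $T\ge1$ and $m\ge0$.

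**For** $k=1,\dots,T$:

1. Form the convex combination
$$b_k=\frac{z_0}{k}+\sum_{j=1}^{k-1}\frac{z_{k-j}}{j(j+1)}. \tag{3}$$
2. Obtain $w_k$ from $b_k$ by $m$ applications of $w\mapsto\Pi_Q(b_k-\eta\tilde g(w))$.
3. Set $g_k=\tilde g(w_k)$ and
$$z_k=\Pi_Q(b_k-\eta g_k). \tag{4}$$

**Output:** $\frac1T\sum_{k=1}^Tw_k$.

With a stochastic oracle we take $m=0$, so $w_k=b_k$. Projecting $p$ onto a factor of a box needs only a scalar search: by Lagrange multipliers, the result is $\Pi_X(\bar x+t(p-\bar x))$ for some $t\in(0,1]$.

## 3. Analysis for Local Problems

We first solve the game on a box whose radius is of order $1/\Lambda$ up to a logarithm. Section 4 removes this restriction.

### 3.1. Regret against Nonlinear Vector Fields

**Proposition 3.1.** *Let $z_k$ satisfy (3) and (4) for arbitrary vectors $g_k$, and let $K\ge1+7\log T$. Let $\psi$ be a vector field on $Q$ such that $\psi-\mathrm{id}$ is $\frac1{2K}$-Lipschitz and $\langle n,\psi(z)\rangle\ge0$ for all $z\in Q$ and $n\in N_Q(z)$. Then*

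$$\sum_{k=1}^T\langle g_k,\psi(z_k)\rangle\le\frac{K^3}{2\eta}\|\psi(z_0)\|^2 .$$

*Proof.* Let $p_j=1/(j(j+1))$. For vector sequences $v,v'$ on $\mathbb Z$ supported in $\{1,\dots,T\}$, define

$$\mathcal B(v,v')=\sum_k\Big\langle v_k-\sum_{j=1}^{T-1}p_jv_{k-j},\,v'_k\Big\rangle .$$

Since $\sum_{j<T}p_j=1-1/T$, the associated energy is

$$\mathcal E(v):=\mathcal B(v,v)=\frac1T\sum_k\|v_k\|^2+\frac12\sum_{j=1}^{T-1}p_j\sum_{k\in\mathbb Z}\|v_k-v_{k-j}\|^2. \tag{5}$$

**Verifying the sector condition.** The form $\mathcal B$ has Fourier symbol

$$\sigma(\omega)=\frac1T+\sum_{j=1}^{T-1}p_j(1-e^{-ij\omega}),\qquad|\omega|\le\pi .$$

Its imaginary part satisfies $|\operatorname{Im}\sigma|\le|\omega|\sum_{j<T}jp_j\le|\omega|\log T$.

For $\omega\ne0$, let $j_0=\lfloor\pi/|\omega|\rfloor\ge\pi/(2|\omega|)$. If $j_0\ge T$, then $\operatorname{Re}\sigma\ge1/T\ge|\omega|/\pi$. Otherwise each $j\le j_0$ contributes $p_j(1-\cos j\omega)\ge\omega^2/\pi^2$ to the real part. In both cases $\operatorname{Re}\sigma\ge|\omega|/(2\pi)$.

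Hence $|\sigma|\le K\operatorname{Re}\sigma$. Parseval's identity and Cauchy-Schwarz give

$$|\mathcal B(v,v')|\le K\sqrt{\mathcal E(v)\mathcal E(v')}. \tag{6}$$

**Absorbing the nonlinearity.** For $1\le k\le T$, write $\psi(z_k)=v_k+\chi_k+e_k$, where

$$v_k=z_k-z_0,\qquad\chi_k=(\psi-\mathrm{id})(z_k)-(\psi-\mathrm{id})(z_0),\qquad e_k=\psi(z_0).$$

Extend these sequences by zero. Then $\|\chi_k-\chi_l\|\le\|v_k-v_l\|/(2K)$ for all integers $k,l$. By (5),

$$\mathcal E(\chi)\le\frac{\mathcal E(v)}{4K^2},\qquad\mathcal E(e)=\Big(1+\sum_{j<T}jp_j\Big)\|\psi(z_0)\|^2\le K\|\psi(z_0)\|^2 .$$

By (4), $b_k-\eta g_k-z_k\in N_Q(z_k)$. By (3), $z_k-b_k=v_k-\sum_{j<T}p_jv_{k-j}$. The normal cone hypothesis and (6) now yield

$$\eta\sum_{k=1}^T\langle g_k,\psi(z_k)\rangle\le-\mathcal B(v,v+\chi+e)\le-\tfrac12\mathcal E(v)+K^{3/2}\|\psi(z_0)\|\sqrt{\mathcal E(v)} .$$

The right side is at most $K^3\|\psi(z_0)\|^2/2$. ∎

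The choice of weights matters in (6). Ordinary gradient descent has symbol $1-e^{-i\omega}$, whose real part is only of order $\omega^2$, so it barely damps slow rotations. The weights in (3) make the real part comparable to the imaginary part at every frequency, up to a logarithm.

### 3.2. Regularized Saddle Points

Regret bounds control averages taken in the hidden coordinates, which we cannot form. We use regularization to make the iterates cluster around a single point.

**Lemma 3.2.** *Let $Q$ be a box with $\Lambda\rho\le1/20$, and let $\mu>0$ and $a\in Q$. There is a unique $u\in Q$ such that*

$$\Delta(z,u)\ge\mu\langle u-a,\psi_z(u)\rangle\qquad\text{for all }z\in Q. \tag{7}$$

*It depends continuously on $a$, and for all $z\in Q$,*

$$\langle\mathbb Eg(z)+\mu(z-a),\psi_u(z)\rangle\ge\frac\mu2\|z-u\|^2. \tag{8}$$

*Proof.* Fix $y$, and let $x$ minimize $f(\cdot,y)+\frac\mu2\|\cdot-a_1\|^2$ over the first factor of $Q$. Compare $x$ with nearby points on the hidden segment toward another point $x'$ of this factor. These points are feasible by Lemma 2.2(c). Convexity along the segment gives

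$$f(x',y)-f(x,y)\ge\mu\big\langle x-a_1,\ \psi_{(x',y)}(x,y)_1\big\rangle. \tag{9}$$

If $x'$ is also a minimizer, add the reverse inequality. Lemma 2.2(d) then gives $x=x'$.

The regularized best responses of both players are therefore unique, and hence continuous. Brouwer's theorem gives a common fixed point $u$. Adding the two players' versions of (9) at $u$ proves (7).

Two solutions of (7) coincide, again by Lemma 2.2(d). Continuity in $a$ follows from uniqueness and compactness. Finally, (8) follows by adding (2), (7) and $\mu$ times Lemma 2.2(d). ∎

### 3.3. Local Convergence Result

Given positive integers $M$ and $K$, set

$$r_j=3\rho\,2^{-j},\qquad\mu_j=\frac{G\,2^{j-M}}{3\rho},\qquad\text{so that}\quad\mu_jr_j=G\,2^{-M}.$$

The remaining parameters depend on the oracle.

| Oracle | $\eta_j$ | $T$ | $m$ |
|---|---|---|---|
| (S) | $4^{-M}/(128\mu_j)$ | $2^{11}K^34^M$ | $0$ |
| (E) | $1/(2(\ell+\mu_j))$ | $\lceil32K^3(1+\ell/\mu_0)\rceil$ | $2M+6$ |

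**Algorithm 2** (Local solver on a box $Q$)

Let $a_0=\bar a_0$ be the center of $Q$. **For** $j=0,\dots,M-1$:

1. Run Algorithm 1 from $a_j$, with step size $\eta_j$ and oracle $\tilde g(z)=g(z)+\mu_j(z-\bar a_j)$. Call the output $a_{j+1}$.
2. Set $\bar a_{j+1}=(\bar a_j+a_{j+1})/2$.

**Output:** $a_M$.

**Proposition 3.3.** *Suppose $K\ge1+7\log T$ and $\Lambda\rho\le1/(20K)$. Algorithm 2 makes $MT(m+1)$ oracle calls, and*

$$\mathbb E\operatorname{gap}_Q(a_M)\le\delta:=22M2^{-M}G\rho .$$

*Proof.* For $0\le j\le M$, let $u_j$ be the point of Lemma 3.2 for $(\mu_j,\bar a_j)$. It is determined before stage $j$ begins. The regularizers satisfy

$$\mu_{j+1}(z-\bar a_{j+1})=\mu_j(z-\bar a_j)+\mu_j(z-a_{j+1}). \tag{10}$$

**Movement of the saddle points.** Test (7) for $u_j$ at $u_{j+1}$, test (7) for $u_{j+1}$ at $u_j$, and add. By (10) and Lemma 2.2(a,d),

$$0\ge\Big(\frac12-\frac{3\Lambda\rho}2\Big)\|u_{j+1}-u_j\|^2+\langle u_{j+1}-a_{j+1},\,u_{j+1}-u_j\rangle .$$

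The inner product is therefore nonpositive, which gives

$$\|a_{j+1}-u_{j+1}\|^2+\|u_{j+1}-u_j\|^2\le\|a_{j+1}-u_j\|^2. \tag{11}$$

**Contraction in one stage.** We show by induction that $\mathbb E\|a_j-u_j\|^2\le r_j^2$. The case $j=0$ is the diameter bound.

By Lemma 2.2(b,c), the field $\psi=\psi_{u_j}$ satisfies the hypotheses of Proposition 3.1 and is $2$-Lipschitz. Apply (8) at each $w_k$, and then replace $\psi(w_k)$ by $\psi(z_k)$. Since $\|\psi(a_j)\|^2\le2\|a_j-u_j\|^2$, we obtain

$$\frac{\mu_j}2\sum_k\mathbb E\|w_k-u_j\|^2\le\frac{K^3r_j^2}{\eta_j}+2\sum_k\mathbb E\big[\|g_k\|\,\|w_k-z_k\|\big].$$

Jensen's inequality gives

$$\mathbb E\|a_{j+1}-u_j\|^2\le\frac{2K^3r_j^2}{\eta_j\mu_jT}+\frac4{\mu_j}\max_k\mathbb E\big[\|g_k\|\,\|w_k-z_k\|\big]. \tag{12}$$

For both oracles, the choice of $T$ makes the first term at most $r_j^2/8$. For the second term, note that $3\rho\mu_j\le G$, so $\mathbb E\|g_k\|^2\le4G^2$.

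- Under (S), we have $\|w_k-z_k\|\le\eta_j\|g_k\|$. The second term is at most $16\eta_jG^2/\mu_j=r_j^2/8$.
- Under (E), the inner map is a $\frac12$-contraction, so $\|w_k-z_k\|\le3\rho\,2^{-m}$. The second term is at most $24G\rho\,2^{-m}/\mu_j\le r_j^2/8$.

Thus (12) is at most $r_{j+1}^2$. By (11), this completes the induction and also gives $\mathbb E\|u_{j+1}-u_j\|^2\le r_{j+1}^2$.

**The duality gap.** Summing these distances gives $\mathbb E\|u_M-a_j\|\le2r_j$ for every $j\le M$. Unrolling (10),

$$\mathbb E\|\mu_M(u_M-\bar a_M)\|\le\sum_{j=0}^M2\mu_jr_j=2(M+1)G\,2^{-M}.$$

By (7) and Lemma 2.2(a), $\operatorname{gap}_Q(u_M)\le4\rho\|\mu_M(u_M-\bar a_M)\|$. Since $\operatorname{gap}_Q$ is $2G$-Lipschitz,

$$\mathbb E\operatorname{gap}_Q(a_M)\le\big(8(M+1)+6\big)2^{-M}G\rho\le\delta.\qquad∎$$

## 4. Analysis for Global Problems

### 4.1. Existence of a Saddle Point

The maps $\varphi_i$ may depend on the opponent, so the convex minimax theorem does not apply directly.

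**Lemma 4.1.** *Under Assumption 2.1, problem (1) has a saddle point.*

*Proof.* Choose $\rho>0$ with $\Lambda\rho\le1/20$, and let $\mu=2G/\rho$. For $(x,y)\in Z$, every minimizer of $f(\cdot,y)+\frac\mu2\|\cdot-x\|^2$ over $X$ lies within distance $\rho$ of $x$. By the proof of Lemma 3.2 it is unique, and hence continuous in $(x,y)$. The same holds for the second player.

Brouwer's theorem gives a fixed point of these two proximal maps. Both quadratic terms have zero derivative there. Comparison along arbitrary hidden segments, as in (9), shows that each player's strategy is a global best response. ∎

### 4.2. Moving the Boxes

Let $\rho=\theta D$ with $0<\theta<1$. Write $\Phi(x)=\max_{y\in Y}f(x,y)$ and $\Phi^\star=\min_X\Phi$.

**Algorithm 3** (Global solver for the minimizing player)

Start from any $\bar x\in X$. **Repeat** $N$ times:

1. Choose any $y_0\in Y$.
2. For $i=1,\dots,N$, let $(x_i,y_i)$ be the output of Algorithm 2 on the box with center $(\bar x,y_{i-1})$ and radius $\rho$.
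3. Replace $\bar x$ by $x_N$.

**Output:** $\hat x=\bar x$.

**Lemma 4.2.** *If each local solve has conditional expected gap at most $\delta$, then*

$$\mathbb E\Phi(\hat x)-\Phi^\star\le\frac{2GD\,e^{-\theta N}}{\theta^2}+\frac\delta{\theta^3}.$$

*Proof.* Condition on the start of one outer round, and define

$$\Psi(y)=\min_{x\in X\cap B(\bar x,\rho)}f(x,y),\qquad\Psi^\star=\max_Y\Psi .$$

Let $\delta_i$ be the gap of the $i$-th local solve. Follow the hidden segment from $y_{i-1}$ toward a maximizer of $f(x_i,\cdot)$ for time $\theta$. The resulting point lies within $\theta D=\rho$ of $y_{i-1}$. Concavity along the segment gives

$$\Psi(y_i)+\delta_i\ge(1-\theta)f(x_i,y_{i-1})+\theta\Phi(x_i)\ge(1-\theta)\Psi(y_{i-1})+\theta\Phi(x_i).$$

With $e_i=\Psi^\star-\Psi(y_i)$, this reads

$$e_i+\theta\big(\Phi(x_i)-\Psi^\star\big)\le(1-\theta)e_{i-1}+\delta_i .$$

Both terms on the left are nonnegative, the second by weak duality. Hidden segments have length at most $D$, so $X$ and $Y$ have diameter at most $D$ and $e_0\le GD$. Iterating gives

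$$\mathbb E\Phi(x_N)-\Psi^\star\le\frac{GD\,e^{-\theta N}}\theta+\frac\delta{\theta^2}. \tag{13}$$

Next let $x^\star$ minimize $\Phi$. For each $y$, follow the hidden segment from $\bar x$ toward $x^\star$ for time $\theta$. This shows $\Psi(y)\le(1-\theta)f(\bar x,y)+\theta f(x^\star,y)$, and hence

$$\Psi^\star-\Phi^\star\le(1-\theta)\big(\Phi(\bar x)-\Phi^\star\big). \tag{14}$$

Add (13) and (14), and iterate over the $N$ outer rounds, starting from an error of at most $GD$. ∎

### 4.3. Global Convergence Result

**Theorem 4.3.** *Suppose Assumption 2.1 holds, and let $0<\varepsilon\le GD$. Put*

$$L=\log\Big(2+\kappa+\frac{GD+\ell D^2}\varepsilon\Big),$$

*with $\ell=0$ under (S). Running Algorithm 3 once for each player, with the parameters given in the proof, produces $\hat z\in Z$ with $\mathbb E\operatorname{gap}_Z(\hat z)\le\varepsilon$. The number of oracle calls is*

$$O\Big(\kappa^6L^{14}\,\frac{G^2D^2}{\varepsilon^2}\Big)\ \text{ under (S)},\qquad O\Big(\kappa^3L^{11}\Big(1+\frac{\ell D^2}\varepsilon\Big)\Big)\ \text{ under (E)}.$$

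*Under (E) the algorithm is deterministic.*

*Proof.* For an absolute constant $C_0\ge1$ fixed below, take

$$K=\lceil C_0L\rceil,\qquad\theta=\frac1{20\kappa K},\qquad\rho=\theta D,\qquad N=\Big\lceil\frac1\theta\log\frac{8GD}{\theta^2\varepsilon}\Big\rceil .$$

Let $M$ be the least positive integer with $22M2^{-M}\le\varepsilon\theta^2/(4GD)$. Then $\Lambda\rho\le1/(20K)$, and

$$2^M\lesssim\frac{MGD}{\varepsilon\theta^2},\qquad M+\log T\lesssim L+\log C_0 ,$$

with implied constants independent of $C_0$. A large enough $C_0$ therefore ensures $K\ge1+7\log T$.

Proposition 3.3 and Lemma 4.2 give $\mathbb E\Phi(\hat x)-\Phi^\star\le\varepsilon/2$. Exchanging the players gives the corresponding bound for $\hat y$. By Lemma 4.1 the two optimal values agree, so the two errors sum to $\operatorname{gap}_Z(\hat x,\hat y)$.

The total number of calls is $2N^2MT(m+1)$, where $N\lesssim L/\theta$ and $M\lesssim L$. Under (S), we have $m=0$ and $T\lesssim L^5\theta^{-4}(GD/\varepsilon)^2$. Under (E), we have $m\lesssim L$ and $T\lesssim L^3(1+L\ell D^2/(\varepsilon\theta))$. Substituting $\theta^{-1}\lesssim\kappa L$ gives the stated bounds. ∎

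Taking $Y$ to be a single point covers nonsmooth stochastic minimization. Appendix A verifies the geometric assumptions for BW balls and Markov games.

## 5. A Lower Bound for Hidden Monotone Problems

For a diffeomorphism $\varphi$ and a vector field $F$, write

$$\varphi^*F(z)=D\varphi(z)^\top F(\varphi(z)).$$

If the maps in Assumption 2.1 do not depend on the opponent, the exact oracle has this form with $F$ monotone. One might therefore expect Theorem 4.3 to hold for every monotone $F$. The next result rules this out. The map in it is a general diffeomorphism, without a product structure.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that the following holds for all large $d$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^{d+1}$. There is a distribution over pairs $(\varphi,F)$ with these properties.*

1. *The map $\varphi$ is a diffeomorphism from $\mathbb B$ onto a ball, and $\|D\varphi\|$, $\|(D\varphi)^{-1}\|$ and $\|D^2\varphi\|$ are at most $C$.*
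2. *The field $F$ is $1$-strongly monotone and $C$-Lipschitz on $\varphi(\mathbb B)$. It vanishes at an interior point $\varphi(z^\star)$.*
3. *Any randomized algorithm that makes at most $e^{cd}$ queries to $\varphi^*F$ and returns a point $\hat z\in\mathbb B$ has $\|\hat z-z^\star\|\ge1/5$ with probability at least $0.99$.*

The proof is in Appendix D. It rests on the following lemma, proved in Appendix C. A smooth field that is standard near the origin, and elsewhere stays away from the inward radial directions, becomes strongly monotone in suitable coordinates.

**Lemma 5.2.** *Let $W$ be a smooth field on $\mathbb B$ that is bounded by $C_1$ together with its first two derivatives. Let $0<r_0<1$ and $\alpha_0>0$. Suppose that $W(u)=u$ for $\|u\|\le r_0$, and that*

$$\|W(u)+\lambda u\|\ge\alpha_0\qquad\text{whenever }\|u\|\ge r_0,\ \lambda\ge0. \tag{15}$$

*Then $W=\varphi^*F$, where $\varphi$ is a diffeomorphism from $\mathbb B$ onto a ball, $\varphi(0)=0$, $F(0)=0$, and $F$ is $1$-strongly monotone. The norms of $D\varphi$, $(D\varphi)^{-1}$, $D^2\varphi$ and $DF$ are bounded in terms of $C_1$, $r_0$ and $\alpha_0$ alone.*

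## 6. Conclusion

Under Assumption 2.1, an unknown change of geometry leaves the accuracy exponents of convex-concave games unchanged. For general monotone operators, it can turn a problem solvable in a constant number of steps into an exponentially hard one.

Our algorithm is nested and coordinates both players, and the powers of $\kappa$ and $L$ have not been optimized. We make no claim about its practical speed or about plain BW descent-ascent. It remains open whether a single-loop or uncoupled method attains the same rates.

## A. Background Examples

**Games over BW Balls.** Let $\widehat\Sigma\succ0$ have extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. Let $r\le(1-\tau)\sqrt{\lambda_{\min}}$ with $0<\tau<1$. Give the symmetric matrices the norm $\|S\|^2_{\widehat\Sigma}=\operatorname{tr}(S\widehat\Sigma S)$, and let $X$ be the ball of radius $r$ in this norm.

**Proposition A.1.** *The map $\Sigma(S)=(I+S)\widehat\Sigma(I+S)$ is a bijection from $X$ onto the BW ball of radius $r$ about $\widehat\Sigma$. For a loss that is Euclidean convex in $\Sigma$, a rescaling of this map satisfies items 1 and 2 of Assumption 2.1 with*

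$$\Lambda=\frac2{\tau^2\sqrt{\lambda_{\min}}},\qquad D=\frac{8r}{\tau^2}\sqrt{\frac{\lambda_{\max}}{\lambda_{\min}}}.$$

*Proof.* For $S\in X$, the matrix $A=I+S$ satisfies $\tau I\preceq A\preceq2I$. It is therefore the optimal transport map from $\widehat\Sigma$ to $\Sigma(S)$, and their BW distance is $\|S\|_{\widehat\Sigma}$. Every point of the BW ball arises in this way from its transport map. The ball is Euclidean convex because the squared BW distance is convex (Bhatia et al., 2019).

The derivative of the map is $H\mapsto H\widehat\Sigma A+A\widehat\Sigma H$. Its Frobenius pairing with $A^{-1}HA^{-1}$ equals $2\operatorname{tr}(H\widehat\Sigma HA^{-1})\ge\|H\|_{\widehat\Sigma}^2$. Hence

$$\|H\widehat\Sigma A+A\widehat\Sigma H\|_F\ge\tau^2\sqrt{\lambda_{\min}}\,\|H\|_{\widehat\Sigma}.$$

The second derivative has norm at most $2$, and the image has Frobenius diameter at most $8r\sqrt{\lambda_{\max}}$. Divide the map by $\tau^2\sqrt{\lambda_{\min}}$ and identify the two Euclidean spaces isometrically. ∎

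In these coordinates the BW projection of Fan et al. (2024, Proposition 4.1) is radial rescaling. A factor of a box is an intersection of two balls, so its projection also has a closed form.

Here the map is known. Euclidean methods could therefore match our gradient counts by computing Euclidean projections with an inner solver. Algorithm 3 needs no such solver.

**Zero-Sum Convex Markov Games.** Consider a discounted game with finitely many states and actions, and an initial distribution of full support. Let $x$ and $y$ be stationary policies, viewed in the affine hulls of their products of simplices. Suppose $f$ is Lipschitz, convex in the first player's state-action occupancy measure for each $y$, and concave in the second player's for each $x$.

For fixed $y$, the occupancy map $x\mapsto\nu$ is a bijection onto the polytope of nonnegative solutions of the Bellman flow equations. It is jointly smooth in $(x,y)$. Its inverse $x(a|s)=\nu(s,a)/\sum_b\nu(s,b)$ is smooth, since full support bounds the denominators away from zero.

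To obtain a square Jacobian, subtract from $\nu(s,\cdot)$ its average over actions. This linear map is injective on the affine space of solutions of the flow equations. Indeed, a difference in its kernel solves the homogeneous flow equation of the uniform policy, and discounting forces it to vanish.

The composition is thus smooth, with invertible Jacobian and convex image. The same construction applies to the second player. By compactness and rescaling, Assumption 2.1 holds with constants independent of $\varepsilon$. Theorem 4.3 applies whenever oracle (S) or (E) is available.

## B. Proof of Lemma 2.2

We treat the first block, since the second is identical. Write $z=(x,y)$, $u=(x',y')$ and $J=J_1$. Set

$$\bar J(z)=\int_0^1J\big(x'+t(x-x'),y\big)\,dt,\qquad R(z)=J(z)^{-1}\big(\bar J(z)-J(z)\big).$$

The first block of $\psi_u(z)-(z-u)$ is $R(z)(x-x')$. Moreover,

$$\|R(z)\|\le\|\bar J(z)-J(z)\|\le\tfrac\Lambda2\|x-x'\|\le\Lambda\rho .$$

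This proves (a), block by block.

The maps $J$, $\bar J$ and $J^{-1}$ are $\Lambda$-Lipschitz. So $R$ is Lipschitz on $Q$ with constant $2\Lambda+\Lambda^2\rho\le3\Lambda$. It follows that $R(z)(x-x')$ is Lipschitz with constant $\Lambda\rho+3\Lambda\cdot2\rho=7\Lambda\rho$. Since $7\sqrt2<10$, this proves (b).

For (c), the hidden segment always lies in $X$. We need only check the ball constraint when $\|x-\bar x\|=\rho$ and $x'\ne x$. In that case $\langle x-\bar x,x-x'\rangle\ge\frac12\|x-x'\|^2$, so

$$\langle x-\bar x,\psi_u(z)_1\rangle\ge\tfrac12(1-\Lambda\rho)\|x-x'\|^2>0 .$$

The segment therefore enters the ball. Thus $-\psi_u(z)$ is a tangent direction of $Q$ at $z$, which gives the normal cone inequality.

Finally, by (a), the left side of (d) is at least $(1-3\Lambda\rho)\|z-u\|^2$. ∎

## C. Proof of Lemma 5.2

All constants in this proof depend only on $C_1$, $r_0$ and $\alpha_0$. The subscript $\perp$ denotes the component orthogonal to $u$.

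**Making the field point outward.** Let

$$\xi(u)=u+A\big(\|u\|^2W(u)-\langle W(u),u\rangle u\big),$$

so that $\langle W,\xi\rangle=\langle W,u\rangle+A\|u\|^2\|W_\perp\|^2$.

Suppose $\|u\|\ge r_0$. If $\|W_\perp\|\le\alpha_0/2$, then (15) forces the outward radial component of $W$ to be at least $\alpha_0/2$. Otherwise $\langle W,\xi\rangle\ge-C_1+Ar_0^2\alpha_0^2/4$. For a large constant $A$, we conclude that $\langle W,\xi\rangle\ge c_1\|u\|^2$ on $\mathbb B$ for some $c_1>0$.

Let $\Gamma_t$ be the flow of $\xi$. It multiplies norms by $e^t$. Hence

$$\Xi(u)=\Gamma_{\log(1/r_0)}(r_0u)$$

is a norm-preserving diffeomorphism of $\mathbb B$. It equals the identity for $\|u\|\le r_0$, and it satisfies $D\Xi(u)u=\xi(\Xi(u))$. Grönwall's inequality bounds the first two derivatives of $\Xi$ and $\Xi^{-1}$.

The field $W_1=\Xi^*W$ therefore has bounded $C^1$ norm and equals $u$ for $\|u\|\le r_0$. It also satisfies

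$$\langle W_1(u),u\rangle\ge c_1\|u\|^2. \tag{16}$$

**Compressing the radius.** Write $r=\|u\|$ and $\hat u=u/r$. For a constant $A'>0$, let

$$s(r)=\int_0^re^{-A't^2}\,dt,\qquad q(r)=\frac{s(r)}r,\qquad\zeta(u)=q(r)u .$$

The map $\zeta$ is a smooth diffeomorphism onto a ball, with dimension-free derivative bounds. Its derivative multiplies radial vectors by $s'$ and tangential vectors by $q$. Both numbers lie in $[e^{-A'},1]$.

For $k=k_r\hat u+k_\perp$, direct differentiation gives

$$-(D\zeta)^{-1}D^2\zeta[k,k]=\Big(-\frac{s''}{s'}k_r^2-\frac{q'}{s'}\|k_\perp\|^2\Big)\hat u-\frac{2q'}q\,k_rk_\perp .$$

The coefficients satisfy $-s''/s'=2A'r$, $|q'/q|\le1/r$, and

$$-\frac{q'}{s'}=\frac1{r^2}\int_0^r\big(e^{A'(r^2-t^2)}-1\big)\,dt\ge\frac23A'r .$$

Define $F$ by $W_1=\zeta^*F$, and let $h=D\zeta\,k$. Differentiating this identity and using (16),

$$\begin{aligned}\langle DF\,h,h\rangle&=\langle DW_1k,k\rangle-\big\langle W_1,(D\zeta)^{-1}D^2\zeta[k,k]\big\rangle\\&\ge\langle DW_1k,k\rangle+\Big(\frac23c_1A'r^2-\frac{\|(W_1)_\perp\|}r\Big)\|k\|^2 .\end{aligned}$$

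For $r\le r_0$ we have $DW_1=I$ and $(W_1)_\perp=0$, so the right side is at least $\|k\|^2$. For $r\ge r_0$ the same bound holds once $A'$ is a large constant. Since $\|k\|\ge\|h\|$, the field $F$ is $1$-strongly monotone on the ball $\zeta(\mathbb B)$. Take $\varphi=\zeta\circ\Xi^{-1}$. ∎

## D. Proof of Theorem 5.1

### D.1. A Long Random Path

Write $\mathbb R^{d+1}=\mathbb Re\oplus\mathbb R^d$, with $e$ a unit vector. Let $v_1,\dots,v_{N+1}$ be independent uniform unit vectors in $\mathbb R^d$, and put $v=v_{N+1}$. Let $\mathcal G$ be the event that $|\langle v_i,v_j\rangle|\le\alpha$ for all $i\ne j$. We construct the instance on $\mathcal G$.

The absolute constant $\alpha\le1/100$ is fixed in Section D.2. All constants introduced before then are uniform over sufficiently small $\alpha$.

Let $P(t)$ be the polygon with $P(i)=ie/4$ for integers $i\le0$ and $P(i)=v_i/4$ for $1\le i\le N$. Its edges have lengths of constant order. Adjacent edges meet at angles close to $180^\circ$, $90^\circ$, $45^\circ$ or $60^\circ$, and nonadjacent edges are a constant distance apart.

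Convolve $P$ with an even smooth mollifier supported in $[-h,h]$, for a small absolute $h\le1/100$. This gives a curve $\gamma(t)$, $t\le N-\frac14$. Its derivatives of each fixed positive order are bounded by absolute constants, and

$$\|\gamma(t)-\gamma(t')\|\gtrsim\min\{1,|t-t'|\},\qquad\langle\gamma'(t),e\rangle\ge0 .$$

For $|t-t'|\le\frac12$, the first bound holds because $\gamma'$ is a convex combination of two consecutive edge vectors throughout $[t,t']$. For other pairs it follows from $\|\gamma-P\|\le h/2$.

Consequently there is an absolute radius $r\le1/100$ such that every point $z$ in the $r$-tube around $\gamma$, away from its endpoint, has a unique nearest point $\gamma(t(z))$. Apply the implicit function theorem to $\langle z-\gamma(t),\gamma'(t)\rangle=0$. It shows that $t(z)$ is smooth, with absolutely bounded derivatives of each fixed positive order.

If $i$ is an integer nearest to $t\ge1$, then $P(t)$ gives weight at least $\frac12$ to $v_i/4$. Hence

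$$\|z-\gamma(t)\|\le r\quad\Longrightarrow\quad\langle z,v_i\rangle\ge\tfrac1{10}. \tag{17}$$

In the tube, let $\nu=z-\gamma(t(z))$, and let $\tau$ be the unit tangent at $t(z)$. Let $R$ be the reflection across $(\tau+e)^\perp$. It sends $\tau$ to $-e$, so $R\nu\perp e$. Define

$$U(z)=a(\|\nu\|)\,e+b(\|\nu\|)\,R\nu$$

in the tube, and $U=e$ outside it. Here $a$ and $b$ are fixed smooth functions:

- $a$ takes values in $[-1,1]$, equals $-1$ on $[0,r/4]$, and equals $1$ on $[r/2,\infty)$.
- $b$ takes values in $[0,1]$, equals $1$ on $[0,r/2]$, and equals $0$ on $[3r/4,\infty)$.

We use $U$ only on $\Omega=\{z\in\mathbb B:|\langle z,v_N\rangle|<1/10\}$. By (17), this set avoids the end of the tube. On $\Omega$, the field $U$ is smooth with absolutely bounded derivatives, and $r/4\le\|U\|\le2$.

We claim that for an absolute constant $c_2>0$,

$$\|U(z)+\lambda z\|+\lambda(1-\|z\|)\ge c_2\qquad(z\in\Omega,\ \lambda\ge0). \tag{18}$$

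Suppose this fails for $c_2=r^2/32$. Then $\lambda\ge r/8$, and so $\|z\|\ge3/4$. Only the straight part of the tube reaches this region. Writing $z=se+x$ with $x\perp e$, we have $U=ae+bx$ with $b\ge0$. It follows that $\|x\|\le c_2/\lambda\le r/4$.

If $s>0$, then $z$ lies outside the tube and $a=1$. If $s<0$, then $a=-1$. In both cases $|a+\lambda s|\ge1$, a contradiction. This proves (18).

### D.2. Planting the Solution

Let $z^\star=v/4$ and

$$\Theta(u)=u+(1-\|u\|^2)z^\star .$$

This map sends $\mathbb B$ into itself, fixes the boundary, and has $\|D\Theta-I\|\le\frac12$. It is therefore a diffeomorphism of $\mathbb B$. It satisfies $\Theta(0)=z^\star$ and

$$D\Theta(u)^\top u=(1-2\langle z^\star,u\rangle)\,u .$$

Take a smooth $\beta:\mathbb R\to[0,1]$ that equals $1$ on $[-\alpha,\alpha]$ and vanishes outside $(-2\alpha,2\alpha)$. With $z=\Theta(u)$, set

$$\chi(z)=\beta(\langle z,v_N\rangle)\,\beta(\langle z,v\rangle),\qquad W(u)=\chi(z)\,D\Theta(u)^\top U(z)+(1-\chi(z))\,u .$$

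For $\|u\|\le r_0:=1/10$ we have $\langle z,v\rangle>2\alpha$, and hence $W(u)=u$.

To verify (15), let $\|u\|\ge r_0$ and $\lambda\ge0$. Then $W+\lambda u=D\Theta^\top w$, where

$$w=\chi U(z)+\lambda'u,\qquad\lambda'=\frac{1-\chi+\lambda}{1-2\langle z^\star,u\rangle}\ge\frac23(1-\chi).$$

Suppose $\|w\|<\alpha$. Then $\lambda'r_0\le\alpha+2\chi$. This shows that $\lambda'=O(1)$, and that $\chi$ is bounded below by a positive absolute constant.

In particular $z\in\Omega$ and $|\langle z,v\rangle|\le2\alpha$. The vector $U(z)$ is a linear combination, with bounded coefficients, of $e$, $z$ and at most three of $v_1,\dots,v_N$. Hence $\langle U(z),v\rangle=O(\alpha)$.

Now pair $w$ with $v$, using $u=z-(1-\|u\|^2)v/4$. This gives $\lambda'(1-\|u\|^2)=O(\alpha)$, and therefore

$$\|\chi U(z)+\lambda'z\|+\lambda'(1-\|z\|)=O(\alpha).$$

After division by $\chi$, this contradicts (18) once $\alpha$ is a small enough absolute constant. Fix such an $\alpha$. Then $\|w\|\ge\alpha$, and (15) holds with $\alpha_0=\alpha/2$.

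Lemma 5.2 now applies with absolute constants, giving $W=\varphi_0^*F$. Set $\varphi=\varphi_0\circ\Theta^{-1}$. The pair $(\varphi,F)$ satisfies items 1 and 2 of the theorem, and

$$\varphi^*F(z)=U(z)\qquad\text{whenever }\chi(z)=1. \tag{19}$$

### D.3. Counting Queries

Suppose $\mathcal G$ holds, $0\le j\le N-2$, and $|\langle z,v_i\rangle|\le\alpha$ for all $i>j$. Then $\chi(z)=1$. By (17), the point $z$ is farther than $r$ from every $\gamma(t)$ with $t\ge j+1$. By (19), the answer to a query at $z$ is thus a function of $z$ and $v_1,\dots,v_{j+2}$ alone. Call this function $U_j$, extended measurably to all inputs.

Consider an algorithm with $q$ queries, and regard its output as query number $q+1$. Take $N=2q+4$. Run a simulation in which the $k$-th query is answered by $U_{2k-2}$.

In the simulation, the $k$-th query $z_k$ depends only on the algorithm's random seed and on $v_1,\dots,v_{2k-2}$. The spherical cap bound gives

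$$\mathbb P\big(|\langle z_k,v_i\rangle|>\alpha\big)\le2e^{-d\alpha^2/2}\qquad(i>2k-2).$$

The same bound applies to each pair $v_i,v_j$. Except with probability $O(N^2e^{-d\alpha^2/2})$, the event $\mathcal G$ holds and all these inner products are at most $\alpha$ in absolute value.

On that event, induction on $k$ shows that the simulated and true runs coincide. The output then satisfies $|\langle\hat z,v\rangle|\le\alpha$, so

$$\|\hat z-z^\star\|\ge\tfrac14-\alpha\ge\tfrac15 .$$

For $q=\lfloor e^{d\alpha^2/8}\rfloor$, the failure probability tends to zero as $d\to\infty$. Conditioning the distribution on $\mathcal G$ proves the theorem with $c=\alpha^2/8$. ∎
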